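# HOW ROBUST IS $l_1$-ARM? WEIGHT REVERSAL AND SHARP RATES FOR FIXED CANDIDATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* The $l_1$-ARM method combines $K$ predictors by averaging, over random data splits, exponential weights based on absolute errors. Each candidate has its own estimated scale, and there is a tuning parameter $\eta$. We determine the effect of these scales for fixed bounded candidates and i.i.d. errors whose density is bounded above and below on an interval matching the range of the candidates. One outlier can reverse the weights: with Cauchy contamination, distinct risks and $\eta>0$, the worst candidate has expected weight asymptotic to $\eta/\log n$. With at least two splits and $\eta\notin\{0,1/2\}$, the worst-case excess absolute risk is $O(\log K/n)$ if and only if $P(|\varepsilon|>t)=O(t^{-2})$. For $\eta=0$, a finite mean is necessary and sufficient. For $\eta=1/2$ and normal errors, the rate is only $\sqrt{\log K/n}$.

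*Key words and phrases:* Absolute loss, aggregation, ARM, data splitting, heavy tails, scale estimation.

## 1. Introduction

Weighting competing predictors by their performance is a standard way to avoid choosing among them. In adaptive regression by mixing (ARM, Yang (2001)), each candidate receives a likelihood weight computed with its own estimate of the error scale. To protect the weights from outliers, Wei and Yang (2012a) replaced squared errors by absolute errors. Their simulations, which include Cauchy contamination, favor the resulting $l_1$-ARM. Their risk bound, of order $\sqrt{\log K/n}$, concerns a sequential variant, assumes an exponential moment, and sets all estimated scales to one.

With unit scales, robustness is easy to understand. A response far from all predictions adds nearly the same amount to every candidate's loss, and this amount cancels. With estimated scales it is divided by a different number for each candidate, and it costs least to the candidate that fits worst. We therefore ask: with the scales left in, for which error distributions and which tuning parameters does $l_1$-ARM work?

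Earlier bounds with estimated scales (Yang (2001), Wei and Yang (2012b), Cheng, Wang and Yang (2015)) are for sequential weights and impose boundedness conditions on the ratio of estimated to true scale. Without scale estimates, Audibert (2009) obtained the rate $\sqrt{\log K/n}$ under absolute loss with no tail condition beyond finite risk. The benchmark rate $\log K/n$ (Tsybakov (2003)) is attained under strong convexity by $Q$-aggregation (Lecué and Rigollet (2014)). Plain exponential weights attain it in expectation at a high constant temperature (Høgsgaard, Rebeschini and Wegel (2026)), but not at a low one (Lecué and Mendelson (2013)). Averaging over splits is studied by Bühlmann and Yu (2002) and Maillard, Arlot and Lerasle (2021), and the special sensitivity of scale parameters to outliers is familiar in Bayesian analysis (Andrade and O'Hagan (2006)). We know of no upper or lower risk bound for the split-averaged $l_1$-ARM weights with estimated scales.

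Our results are for fixed bounded candidates and errors satisfying a local density condition (Conditions 1 and 2 below).

1. For power tails of index $\alpha\ge1$ and candidates with distinct risks, we find the asymptotic expected weights. Any positive fraction of Cauchy contamination gives the worst candidate expected weight $(\eta+o(1))/\log n$.
2. For $\eta\neq1/2$ and at least two splits, we give necessary and sufficient tail conditions for consistency and for the rate $\log K/n$, and exact rates for all power tails. The most robust of these choices is $\eta=0$, which discards the validation errors.
3. The value $\eta=1/2$ is a real exception. Under normal errors and with at least two splits, it is the only $\eta\ge0$ at which the rate $\log K/n$ fails.

Section 2 describes the method and an identity for its weights. Section 3 illustrates the reversal, and Section 4 states the theorems. Section 5 concludes, and the proofs are in the Appendix.

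## 2. The Method and Its Weights

Let $Y_i=f(\mathbf x_i)+\varepsilon_i$, $1\le i\le n=2m$, with the pairs $(\mathbf x_i,\varepsilon_i)$ i.i.d. Unless stated otherwise, the candidates $f_1,\ldots,f_K$ are fixed functions, for example fits from a separate sample. Put
$$R(g)=E\{|Y-g(\mathbf x)|-|\varepsilon|\},\qquad R_j=R(f_j).$$
Subtracting $|\varepsilon|$ does not affect comparisons, and it removes the need for a finite mean.

### 2.1. The algorithm

Fix $\eta\ge0$ and $N\ge1$. Wei and Yang use $\eta=1$ in their numerical work.

Step 1. Split the data into halves at random. Let $\hat d_j$ and $\hat e_j$ be the mean absolute errors of $f_j$ on the first and second half.

Step 2. Compute weights, summing to one, by
$$W_j\propto \hat d_j^{-m}\exp(-\eta m\hat e_j/\hat d_j)=\exp(-mQ_j),\qquad Q_j=\log\hat d_j+\eta\hat e_j/\hat d_j .$$

Step 3. Average the weights over $N$ independent splits to get $\hat W_j$, and set $\hat f=\sum_j\hat W_jf_j$.

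By exchangeability, using the original order for the first split does not change the distribution of $\hat f$.

### 2.2. An identity

Let $\sigma_i=-1$ on the first half and $\sigma_i=1$ on the second. Let $M_1,M_2$ be the means of $|\varepsilon_i|$ on the two halves, and define
$$h_{ij}=|Y_i-f_j(\mathbf x_i)|-|\varepsilon_i|,\qquad \hat R_j=\frac1n\sum_ih_{ij},\qquad B_j=\frac1n\sum_i\sigma_ih_{ij}.$$
Then $\hat d_j=M_1+\hat R_j-B_j$ and $\hat e_j=M_2+\hat R_j+B_j$. Put $\omega_j=\eta(\hat e_j/\hat d_j-1)$. The mean value theorem for $(d,e)\mapsto\log d+\eta e/d$ gives
$$Q_j-Q_k=\frac{(1-\omega)(\hat R_j-\hat R_k)+(2\eta-1+\omega)(B_j-B_k)}{\tilde d}.\tag{2.1}$$
Here $\tilde d$ lies between $\hat d_j$ and $\hat d_k$. Since $e/d$ is monotone along a segment, $\omega$ lies between $\omega_j$ and $\omega_k$.

**Remarks.**

1. When the halves look alike, $\omega$ is near zero and $\eta$ drops out of the coefficient of the empirical risk. It only sets the size, $2\eta-1$, of a perturbation $B_j$ that has mean zero given the data.
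2. When $\omega>1$, the coefficient of the empirical risk changes sign, and a poor fit is rewarded.

## 3. The Effect of a Single Outlier

Let $\eta>0$, and send one second-half response $Y_i$ to infinity with everything else fixed. Then
$$\log(W_j/W_k)=\eta|Y_i|\,(1/\hat d_k-1/\hat d_j)+O(1).$$
All weight moves to the candidates with the largest estimated scale. This holds for any candidates and any positive scale estimates computed from the first half, so using a median for $\hat d_j$ does not help. The outlier falls in the second half for half of the splits, on average.

For a numerical example, take $n=100$, $\eta=1$, and three candidates with mean absolute errors $1$, $1.5$ and $2$ on both halves. Increase by $z$ one second-half response that already exceeds all three predictions. Table 1 shows that the weight visits each candidate in turn.

Table 1. Weights for one split.

| | $z=0$ | $z=50$ | $z=75$ | $z=100$ | $z=125$ |
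|---|---|---|---|---|---|
| Best | 1.000 | 0.974 | 0.008 | 0.000 | 0.000 |
| Middle | 0.000 | 0.026 | 0.861 | 0.093 | 0.002 |
| Worst | 0.000 | 0.000 | 0.131 | 0.907 | 0.998 |

## 4. Theory

*Condition 1:* The function $f$ and all candidates are bounded by $1/2$ in absolute value.

*Condition 2:* The error is independent of $\mathbf x$. On $[-1,1]$ it has a density $p$ with $\gamma\le p\le1/\gamma$, for some $\gamma>0$.

The weights are invariant to the unit of measurement, so the constant $1/2$ is only a normalization. Condition 2 covers the normal, Student and Cauchy laws and their mixtures. It requires neither symmetry nor moments.

Write $\bar F(t)=P(|\varepsilon|>t)$, $\mu(t)=E\min(|\varepsilon|,t)$ and $\mu=E|\varepsilon|$.

**Theorem 1.** *Assume Conditions 1 and 2. Let $\eta>0$ and $\bar F(t)\sim\lambda t^{-\alpha}$, with $\lambda>0$ and $\alpha\ge1$. Fix candidates with $R_1<\cdots<R_K$. Put $\theta_K=\infty$ and, for $j<K$,*
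$$\rho_m=\lambda\mu^{-\alpha}m^{1-\alpha},\quad \theta_j=\frac{\log(L_{j+1}/L_j)}{\mu(1/L_j-1/L_{j+1})},\quad L_j=\mu+R_j\qquad\text{if }\alpha>1,$$
$$\rho_m=1/\log m,\quad\theta_j=1\qquad\text{if }\alpha=1 .$$

1. *For $2\le j\le K$ and any $N$, as $n\to\infty$,*
$$E\hat W_j=\{\eta^\alpha(\theta_{j-1}^{-\alpha}-\theta_j^{-\alpha})+o(1)\}\rho_m.\tag{4.1}$$
*In particular, $E\hat W_K\sim\eta/\log n$ when $\alpha=1$, whatever the value of $\lambda$.*
2. *Suppose instead that the candidates $\hat f_j$ are refitted on the first half of each split, subject to Condition 1. If $R(\hat f_j)$ and $\hat d_j-M_1$ both converge in probability to $R_j$, where $R_1<\cdots<R_K$, then (4.1) holds with "$\ge$".*

We turn to the risk. For a given error law and $K\ge2$, let
$$\mathcal R_{n,K}=\sup E\{R(\hat f)-\min_jR_j\}.$$
The supremum is over distributions of $\mathbf x$, functions $f$, and lists of at most $K$ candidates satisfying Condition 1. Clearly $\mathcal R_{n,K}\le1$. Define
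$$U_l=1+M_l,\qquad T=\frac{U_1\log K}{n},\qquad \pi_n(u)=P\{U_2>(1+u)U_1\}.$$
Terms of the form $\pi_n(c/\eta)$ are zero when $\eta=0$.

**Theorem 2.** *Assume Conditions 1 and 2, and let $0\le\eta\le H$ with $H\ge1$. There are $c,C>0$, depending only on $\gamma$ and $H$, such that the following hold.*

1. *If $N\ge2$ and $|2\eta-1|\ge1/H$, then*
$$\mathcal R_{n,K}\le C\{E\min(1,T)+\pi_n(c/\eta)\}.$$
*Without these two restrictions, the bound holds with $C\sqrt{\log K/n}$ added.*
2. *For every $N\ge1$ and $0<s\le1$,*
$$\mathcal R_{n,K}\ge c\{sP(T\ge s)+\pi_n(3/\eta)\}.$$

The terms in $T$ measure the flattening of the weights by a large scale estimate. The terms in $\pi_n$ measure reversal.

Call the method *fast* if $\sup_{n,K}n\mathcal R_{n,K}/\log K<\infty$. Call it *consistent* if $\mathcal R_{n,K}\to0$ for each fixed $K$.

**Corollary 1.** *Assume Conditions 1 and 2, and fix $\eta\ne1/2$ and $N\ge2$.*

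1. *For $\eta>0$, the method is fast if and only if $\bar F(t)=O(t^{-2})$. It is consistent if and only if $t\bar F(t)/\mu(t)\to0$.*
2. *For $\eta=0$, it is fast if and only if $\mu<\infty$. It is consistent if and only if $\bar F(t)=o(t^{-1/2})$.*
3. *If $\bar F(t)\sim\lambda t^{-\alpha}$ with $\lambda>0$ and $\log K\le n$, then $\mathcal R_{n,K}$ has exactly the order in Table 2, with entries capped at one.*

Table 2. The order of $\mathcal R_{n,K}$ under power tails.

| | $\eta=0$ | $\eta>0,\ \eta\neq1/2$ |
|---|---|---|
| $\alpha>1$ | $\log K/n$ | $\log K/n+n^{1-\alpha}$ |
| $\alpha=1$ | $\log n\log K/n$ | $\log n\log K/n+1/\log n$ |
| $0<\alpha<1$ | $n^{1-2\alpha}(\log K)^\alpha$ | $1$ |

**Theorem 3.** *Assume Conditions 1 and 2. Suppose that $E\varepsilon^2<\infty$, that $p$ is continuous at zero, and that $2p(0)\mu<1$. If $\eta=1/2$, then for every $N\ge1$,*
$$\mathcal R_{n,K}\asymp\min\{1,\sqrt{\log K/n}\}.$$

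**Remarks.**

1. For centered normal errors $2p(0)\mu=2/\pi$, so Theorem 3 applies. The double exponential law is on the boundary.
2. At $\eta=1$ and fixed $K$, even the rate $n^{-1/2}$ fails for $\alpha<3/2$. This does not contradict Theorem 1 of Wei and Yang (2012a), which has unit scales and light tails.
3. For $\alpha\ge1$, reversal has vanishing probability. Medians over simulation replicates can therefore miss it.
4. There is a simple repair that keeps scale invariance. Take $\eta=1$ and replace every $\hat d_j$ by $\hat d=\max_{i,j,k}|f_j(\mathbf x_i)-f_k(\mathbf x_i)|$, using equal weights if $\hat d=0$. For $N\ge2$, this method is fast under Conditions 1 and 2 alone (see Section 6.3).

## 5. Concluding Remarks

Absolute loss neutralizes an outlier only when all candidates measure it in the same units. For fixed bounded candidates, separate scale estimates make the default $l_1$-ARM need nearly two moments for the rate $\log K/n$, and they make it logarithmically slow under Cauchy contamination. With light tails, however, it attains a better rate than was previously proved for its sequential variant.

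Two matters are not settled here. Our upper bounds do not cover candidates trained on the data used for weighting. We also do not determine the rate at $\eta=1/2$ outside the assumptions of Theorem 3. There the method resembles full-sample exponential weighting at temperature $2\mu$, and the result of Høgsgaard, Rebeschini and Wegel (2026) suggests that some condition like $2p(0)\mu<1$ is needed for the slow rate.

## 6. Appendix: Proofs

Constants $c,C$ may change from line to line. Note that $|h_{ij}|\le1$ and $U_1-2\le\hat d_j\le U_1$.

Put $r(u)=E(|\varepsilon-u|-|\varepsilon|)$. Then $R(g)=Er(g(\mathbf x)-f(\mathbf x))$, and $r''=2p$ almost everywhere on $[-1,1]$. With $\|\cdot\|$ the $L_2$ norm under the design, it follows that
$$R(\hat f)\le\sum_j\hat W_jR_j-\frac\gamma2\sum_{j,k}\hat W_j\hat W_k\|f_j-f_k\|^2.\tag{6.1}$$

### 6.1. Two lemmas

The first lemma says that any unequal weighting of the halves acts like an inflation of the sampling noise. Trading randomization for noise inflation is an idea found in Dalalyan and Tsybakov (2008). The proof uses Lindeberg replacement with a soft minimum, as in Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013), with the third-order error absorbed by a gap in variance.

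**Lemma 1.** *Let $\xi_1,\ldots,\xi_n$ be i.i.d. centered vectors in $[-2,2]^K$, let the signs $\sigma_i$ sum to zero, and let $0<\tau_0\le1$. There are $\kappa,C>0$, depending only on $\tau_0$, such that for all $v\in\mathbb R^K$,*
$$E\min_j\Big\{v_j+\sum_i(1+\tau_0\sigma_i)\xi_{ij}\Big\}\le E\min_j\Big\{v_j+(1+\kappa)\sum_i\xi_{ij}\Big\}+C\log K.$$

**Proof.** Choose $\kappa,\beta>0$ with $(1+\kappa)^2e^{32\beta}=1+\tau_0^2$. The function $\Psi(y)=-\beta^{-1}\log\sum_je^{-\beta y_j}$ lies between $\min_jy_j-\beta^{-1}\log K$ and $\min_jy_j$.

Fix $y$, and let $q_j\propto e^{-\beta y_j}$. For $X\in[-8,8]^K$, the second derivative of $t\mapsto\Psi(y+tX)$ is $-\beta$ times the variance of the coordinates of $X$ under weights proportional to $q_je^{-\beta tX_j}$. For $0\le t\le1$ these weights are within a factor $e^{16\beta}$ of $q$, and so the variances are too. Hence, for centered random $X$,
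$$\tfrac\beta2e^{-16\beta}E\,\mathrm{Var}_q(X)\le\Psi(y)-E\Psi(y+X)\le\tfrac\beta2e^{16\beta}E\,\mathrm{Var}_q(X).$$

Take $X=(1+\tau_0)\xi_1+(1-\tau_0)\xi_2$ and $X'=(1+\kappa)(\xi_1+\xi_2)$. Their expected variances are $2(1+\tau_0^2)$ and $2(1+\kappa)^2$ times $E\,\mathrm{Var}_q(\xi_1)$. Thus $E\Psi(y+X)\le E\Psi(y+X')$ for every $y$. Pair the positive signs with the negative signs, and replace the pairs one at a time. ∎

The second lemma is the classical single large jump principle (see Nagaev (1979)). We include a proof that also covers $\alpha=1$.

**Lemma 2.** *Under the tail assumption of Theorem 1, let $b_m=\mu$ if $\alpha>1$ and $b_m=\lambda\log m$ if $\alpha=1$. For fixed $u>0$,*
$$P\{M_1>(1+u)b_m\}\sim u^{-\alpha}\rho_m,\qquad P\{M_1<(1-u)b_m\}=o(\rho_m).$$
*If only $\bar F(t)=O(t^{-2})$ is assumed, then $P(|M_1-\mu|>u)=O(1/m)$.*

**Proof.** Note that $\rho_m=\lambda m(mb_m)^{-\alpha}$. Fix $\delta>0$ and an integer $k>\alpha$, and put $y=\delta mb_m/k$. Let $M'$ be the first-half mean of $|\varepsilon_i|1\{|\varepsilon_i|\le y\}$. Then $EM'\sim b_m$.

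With $v=mE[\varepsilon^21\{|\varepsilon|\le y\}]$, Bennett's inequality gives
$$P(|M'-EM'|>\delta b_m)\le2\{ev/(ky^2)\}^k=o(\rho_m),$$
since $v/y^2$ is $O(\rho_m)$ for $\alpha<2$ and $O(\log m/m)$ otherwise. Two errors exceed $y$ in absolute value with probability $O(\rho_m^2)$. So, outside an event of probability $o(\rho_m)$,
$$\big|M_1-b_m-\max_i|\varepsilon_i|/m\big|\le3\delta b_m,$$
where the maximum is over the first half. Now use $P(\max_i|\varepsilon_i|>umb_m)\sim u^{-\alpha}\rho_m$ and let $\delta\to0$. The same argument with $b_m=\mu$ and $\rho_m=1/m$ gives the last claim. ∎

### 6.2. Proof of Theorem 1

Since $E\hat W_j=EW_j$, it suffices to consider one split. Fix a small $\delta>0$. By Hoeffding's inequality and Lemma 2, the following hold outside an event of probability $o(\rho_m)$:

- $|\hat R_j-R_j|+|B_j|\le\delta$ for all $j$;
- both $M_1$ and $M_2$ are at least $(1-\delta)b_m$;
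- at most one of them exceeds $(1+\delta)b_m$.

Suppose first that $M_2\le(1+\delta)b_m$. Then $-\eta\le\omega_j\le C\delta$ for all $j$, and (2.1) gives $Q_j-Q_1\ge c/U_1$ for $j\ge2$. This case contributes to $EW_j$ at most
$$Ee^{-cm/U_1}\le e^{-c\sqrt m}+P(U_1>\sqrt m)=o(\rho_m),$$
by Lemma 2 with $u$ arbitrarily large.

The remaining case has probability $O(\rho_m)$. In it, $|M_1/b_m-1|\le\delta$ and $u=M_2/b_m-1>\delta$. We claim that for large $m$,
$$Q_{j+1}-Q_j=c_j\{\theta_j-\eta u+O(\delta(1+u))\},\qquad c_j\ge c/\log m.\tag{6.2}$$
For $\alpha>1$, this follows from $Q_j=\log L_j+\eta+\eta u\mu/L_j+O(\delta(1+u))$. For $\alpha=1$, it follows from (2.1), since $\omega_j=\eta u+O(\delta(1+u))$ and $\tilde d=O(\log m)$.

The $\theta_j$ are positive and nondecreasing, because $L_j<\mu\theta_j<L_{j+1}$ when $\alpha>1$. By (6.2), $W_j\to1$ uniformly for $\eta u\in(\theta_{j-1}+C\delta,\theta_j-C\delta)$, and $W_j\to0$ uniformly for $\eta u\notin(\theta_{j-1}-C\delta,\theta_j+C\delta)$. The variable $u$ is independent of the first half, and $P(\eta u>\theta)\sim(\eta/\theta)^\alpha\rho_m$. Letting $\delta\to0$ proves part 1.

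For part 2, restrict to the event that $|M_1/b_m-1|$, $|R(\hat f_j)-R_j|$ and $|\hat d_j-M_1-R_j|$ are all at most $\delta/2$. It depends only on the first half and has probability tending to one. Given the first half, Hoeffding's inequality then yields $|\hat R_j-R_j|+|B_j|\le\delta$, except with exponentially small probability. So (6.2) applies and gives the lower bound. ∎

### 6.3. Proof of Theorem 2, part 1

We may assume $\log K\le n$. Put $\tau=2\eta-1$, and let $\Delta=E\min(1,T)+\pi_n(c/\eta)$. Then $\Delta\ge\log K/n$.

*Step 1: the $\omega_j$ are usually small.* Condition 2 gives $E\min(1,|Y-f_j(\mathbf x)|)\ge\gamma/2$. Hence all $\hat d_j\ge\gamma/4$, except with probability $Ke^{-cn}$. Together with $\hat d_j\ge U_1-2$, this implies $\hat d_j\ge\gamma U_1/9$, and so
$$|\omega_j|\le(9\eta/\gamma)\{|U_2-U_1|/U_1+2|B_j|\}.$$
By symmetry, $P(|U_2-U_1|>uU_1)\le2\pi_n(u)$. Let $G=\{\max_j|\omega_j|\le1/(2H)\}$. Applying Hoeffding's inequality to the $B_j$ gives
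$$P(G^c)\le2\pi_n(c/\eta)+\min(1,3Ke^{-cn})\le C\Delta.$$

*Step 2: an approximate minimizing property.* Given the data and the split, draw $J$ from the weights $W$. Since $m(Q_J-\min_kQ_k)\le-\log W_J$, the conditional mean of $m(Q_J-\min_kQ_k)$ is at most $\log K$.

On $G$, let $\tau_k=(\tau+\omega)/(1-\omega)$, with $\omega$ from (2.1) for the pair $(J,k)$. Off $G$, let $\tau_k=\tau$. Define
$$S=\max_k\{\hat R_J-\hat R_k+\tau_k(B_J-B_k)\}.\tag{6.3}$$
Always $0\le S\le C$. On $G$, (2.1) gives $S\le2U_1(Q_J-\min_kQ_k)$. The conditional Jensen inequality now yields $ES\le C\Delta$.

Taking $k$ to be the best candidate in (6.3) gives
$$R_J-\min_kR_k\le S+C\max_j(|\hat R_j-R_j|+|B_j|).$$
The last maximum has mean at most $C\sqrt{\log K/n}$. With (6.1), this proves the unrestricted bound.

*Step 3: using the perturbation.* Now let $|\tau|\ge1/H$. Each $\tau_k$ has the sign of $\tau$, and $|\tau|/3\le|\tau_k|\le3|\tau|$. By changing the signs of all $\sigma_i$ in the definition of $B_j$ if necessary, we may assume in (6.3) that $\tau_k>0$.

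Put $\tau_0=1/(3H)$ and $\chi=1/(18H^2)$, so that $\chi_k=\tau_0/\tau_k\in[\chi,1]$. Let $\psi(t)=\min_k(\hat R_k+tB_k)$. For each $k$,
$$\begin{aligned}\hat R_k+\tau_0(B_k-B_J)&=(1-\chi_k)\hat R_k+\chi_k\{\hat R_k+\tau_k(B_k-B_J)\}\\&\ge(1-\chi_k)\psi(0)+\chi_k(\hat R_J-S)\\&\ge(1-\chi)\psi(0)+\chi\hat R_J-S,\end{aligned}$$
where the last step uses $\hat R_J\ge\psi(0)$.

The $B_k$ are centered given the data, so $E\psi(\tau_0)\le E\psi(0)\le\min_kR_k$. Minimizing over $k$ and taking expectations gives
$$\Gamma:=E\{\hat R_J-\psi(\tau_0)\}\le\chi^{-1}(ES-\tau_0EB_J).$$

Apply Lemma 1, conditionally on the split, with $\xi_{ij}=h_{ij}-R_j$ and $v_j=nR_j$. Bounding the minimum on its right side by the term $j=J$ gives
$$E\psi(\tau_0)\le E\{\hat R_J+\kappa(\hat R_J-R_J)\}+C\log K/n.$$
Thus $\kappa E(R_J-\hat R_J)\le\Gamma+C\log K/n$. Also $E\hat R_J-\min_kR_k\le\Gamma$. Combining these, with $C_1=(1+1/\kappa)\tau_0/\chi$,
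$$ER_J-\min_kR_k\le-C_1EB_J+C\Delta.\tag{6.4}$$

*Step 4: the gain from two splits.* Draw $J'$ in the same way from an independent split of the same data, and keep $B$ as defined by the original split. Then $EB_{J'}=0$.

Given the split, $n(B_k-B_j)=\sum_i\sigma_i(h_{ik}-h_{ij}-R_k+R_j)$. The terms are independent, centered and bounded by 2, with variance at most $\|f_j-f_k\|^2$. So for $0<t\le1/2$,
$$E\exp\{tn(B_k-B_j)\}\le\exp(nt^2\|f_j-f_k\|^2).$$
Summing over pairs and using Jensen's inequality gives
$$E\max_{j,k}\{B_k-B_j-t\|f_j-f_k\|^2\}\le2\log K/(tn).$$
Therefore
$$-EB_J=E(B_{J'}-B_J)\le tE\|f_J-f_{J'}\|^2+2\log K/(tn).\tag{6.5}$$

For $N\ge2$, keeping only pairs of distinct splits in (6.1) gives
$$ER(\hat f)\le ER_J-(\gamma/4)E\|f_J-f_{J'}\|^2.$$
Combine this with (6.4) and (6.5), taking $t=\min\{1/2,\gamma/(4C_1)\}$. ∎

For the weights in Remark 4 of Section 4, $\hat d\,(Q_j-Q_k)=\hat R_j-\hat R_k+B_j-B_k$ and $\hat d\le1$. So (6.3) with $\tau_k=1$ satisfies $ES\le2\log K/n$, where $S=0$ if $\hat d=0$. Steps 3 and 4 then apply with $\Delta=\log K/n$.

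### 6.4. Proof of Theorem 2, part 2

Adjoin an independent random sign to $\mathbf x$, and multiply $f$ and all candidates by it. This has the same effect as symmetrizing the error, which preserves the law of $|\varepsilon|$ and Condition 2. In all lower bounds we may thus take $\varepsilon$ symmetric. Then $r$ is even and $r(u)\ge\gamma u^2$ on $[-1,1]$.

*Flattening.* Let $f=f_1=0$ and $f_2=\cdots=f_K=a$. Here $a^2=c_0s$, with $c_0$ small and $a\le\gamma/8$. Let $w$ and $\hat w$ be the total weight on $f_2,\ldots,f_K$, for one split and after averaging. The excess risk is at least $\gamma a^2\hat w^2$.

Put $v=\max(1,sn/\log K)$ and $G=\{M_1+M_2\ge\gamma v/2\}$. This event does not depend on the split. If $v\ge2$, it contains $\{T\ge s\}$. If $v<2$, then $P(G)\ge\gamma/2$, because $E\min(|\varepsilon|,1)\ge\gamma$. In both cases $P(G)\ge cP(T\ge s)$, and we may assume $P(G)>0$.

We have
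$$h_{i2}=(a-|\varepsilon_i|)_+-\mathrm{sgn}(\varepsilon_i)\min(|\varepsilon_i|,a).$$
The signs are independent of the absolute errors. The first term is decreasing in $|\varepsilon_i|$, whereas $P(G\mid|\varepsilon_i|)$ is increasing. So its mean given $G$ is at most its unconditional mean, which is at most $a^2/\gamma$. Hence
$$E(|\hat R_2|+|B_2|\mid G)\le2(a^2/\gamma+a/\sqrt n).$$

By Markov's inequality and the symmetry between the halves, with conditional probability at least $1/4$ both $M_1\ge M_2$ and $|\hat R_2|+|B_2|\le4(a^2/\gamma+a/\sqrt n)$ hold. In that case $\hat d_j\ge M_1/2\ge\gamma v/8$ and $|\omega_j|\le3H$. Since $sn\le v\log K$, (2.1) gives
$$m(Q_2-Q_1)\le C(c_0\log K+\sqrt{c_0\log K})\le\log K$$
for small $c_0$. Then $w\ge1/3$.

Thus $E(\hat w\mid G)=E(w\mid G)\ge1/12$, and $\mathcal R_{n,K}\ge csP(T\ge s)$. In particular,
$$\mathcal R_{n,K}\ge c\min(1,\log K/n).\tag{6.6}$$

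*Reversal.* Let $\eta>0$, $f=0$, $f_1=1/4$ and $f_2=1/2$. By convexity of $r$, we have $R_2-R_1\ge\gamma/16$, and the excess risk is at least $\gamma\hat W_2/16$.

Fix a small $c_0>0$. Except with probability $Ce^{-cn}$, we have $\hat R_2-\hat R_1\ge\gamma/32$ and $|B_1|,|B_2|\le c_0$. If also $U_2>(1+3/\eta)U_1$, then
$$\eta(\hat e_j-\hat d_j)\ge3U_1-2Hc_0\ge2\hat d_j,$$
so $\omega\ge2$. The numerator of $Q_2-Q_1$ in (2.1) equals
$$(1-\omega)(\hat R_2-\hat R_1-B_2+B_1)+2\eta(B_2-B_1),$$
which is then negative for small $c_0$. Thus $W_2\ge1/2$, and $\mathcal R_{n,K}\ge c\pi_n(3/\eta)-Ce^{-cn}$. The exponential term is absorbed by (6.6). ∎

### 6.5. Proof of Corollary 1

The largest absolute error in a half exceeds $t$ with probability at least $\frac12\min\{1,m\bar F(t)\}$. With $t_0=nm/\log K$, this fact and subadditivity give
$$E\min(1,T)\le\frac{\log K}{n}\{1+\mu(t_0)\},\qquad P(T\ge1)\ge\tfrac12\min\{1,m\bar F(t_0)\}.\tag{6.7}$$
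Markov's inequality for the truncated errors bounds $P\{(1+u)mU_1\ge t\}$ by $(1+u)m\{1+\mu(t)\}/t$. Since the halves are independent,
$$t\ge2(1+u)m\{1+\mu(t)\}\quad\Longrightarrow\quad\pi_n(u)\ge\tfrac14\min\{1,m\bar F(t)\}.\tag{6.8}$$

*Fast rates.* If $\mu<\infty$, then $ET=O(\log K/n)$. If $\bar F(t)=O(t^{-2})$, Lemma 2 also gives $\pi_n(u)=O(1/n)$. This proves sufficiency in both cases.

Conversely, suppose the method is fast. Theorem 2 with $K=2$ and $s=v\log2/n$ gives $vP(U_1\ge v)\le C$ for each fixed $v$ and all large $n$. The law of large numbers forces $\mu<\infty$. If $\eta>0$, then (6.8) with $t=Cm$ gives $m\bar F(Cm)=O(1/m)$, that is, $\bar F(t)=O(t^{-2})$.

*Consistency.* For $\eta=0$, both directions follow from (6.7).

Let $\eta>0$, and suppose $t\bar F(t)/\mu(t)\to0$. Since $\mu'(t)=\bar F(t)$ almost everywhere, $\mu(t)=t^{o(1)}$. So $E\min(1,T)\to0$ by (6.7). Under the same condition there are constants $a_m$ with $M_1/a_m\to1$ in probability (Feller (1971, Section VII.7)). Hence $\pi_n(u)\to0$ for every $u>0$.

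If the condition fails, take $t\to\infty$ along a sequence with $t\bar F(t)\ge c\mu(t)$. Let $m$ be the largest integer allowed in (6.8), with $u=3/\eta$. Then $m\to\infty$, because $\mu(t)=o(t)$, and $m\bar F(t)$ stays bounded away from zero. So the method is inconsistent.

*Table 2.* The upper bounds follow from (6.7) and from $\pi_n(u)=O(\rho_m)$ for $\alpha\ge1$, which is a consequence of Lemma 2.

For the flattening terms in the lower bounds, use (6.6) when $\alpha>1$ and (6.7) when $\alpha<1$. When $\alpha=1$, use Lemma 2 with $s=\min(1,c\log n\log K/n)$. For the reversal terms, use (6.8) with $t=Cm$, $Cm\log m$ and $Cm^{1/\alpha}$ for $\alpha>1$, $\alpha=1$ and $\alpha<1$, respectively. Bounded $n$ is covered by (6.6). ∎

### 6.6. Proof of Theorem 3

The upper bound follows from the unrestricted bound in Theorem 2 and Chebyshev's inequality.

For the lower bound, take $\varepsilon$ symmetric as before. Put $p_0=p(0)$, $q=\lfloor\log_2K\rfloor$ and $\nu=n/q$. By (6.6), it suffices to treat large $\nu$.

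Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Since $t\bar\Phi(t)/\varphi(t)\to1$, there is an interval $I=[t_1,t_1+1]$, $t_1>0$, with
$$D=\int_I\{t\bar\Phi(t)-2p_0\mu\varphi(t)\}\,dt>0.$$

Let $\mathbf x$ be uniform on $\{1,\ldots,q\}$, and let the candidates be all $2^q$ functions with values $\pm a$. Take $f\equiv\delta=t/(2p_0\sqrt\nu)$, with $t\in I$ and $\delta\le a^2$. We average the excess risk over $t$, using the same design, errors and splits for every $t$. Below, $o(1)$ refers to $\nu\to\infty$ followed by $a\to0$, uniformly in $q$ and $t$. Constants $C$ do not depend on $a$.

Let $w$ be the weight of the candidates with $f_j(1)=-a$, and let $\hat w$ be its average over splits. By symmetry among the design points, the expected excess risk is $E\,\Xi(\hat w)$, where
$$\Xi(w)=r(a-2aw-\delta)-r(a-\delta).$$
Since $r$ is even and $r''=2p_0+o(1)$ on $[-2a,2a]$, the function $\Xi$ is $Ca^2$-Lipschitz, and
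$$\Xi(w)\ge4ap_0\{(1-o(1))\delta w-(1+o(1))aw(1-w)\}.\tag{6.9}$$

*Removing the split.* Define
$$V(t)=\sum_{i:\mathbf x_i=1}(|\varepsilon_i+\delta+a|-|\varepsilon_i+\delta-a|),$$
and let $V_1(t)$ be its first-half part. Both are nondecreasing in $t$, and almost everywhere
$$V'(t)\ge\#\{i:\mathbf x_i=1,\ |\varepsilon_i|<a-a^2\}/(p_0\sqrt\nu).$$
By Chebyshev's inequality, there is an event $\Omega$ with $P(\Omega^c)\le C_a/\nu$ on which $|M_1-\mu|\le a$ and $V'\ge2a\sqrt\nu(1-o(1))$ throughout $I$. On $\Omega$, all $|\hat d_j-\mu|\le3a$.

Pair the candidates that differ only at $\mathbf x=1$, and let $\ell(z)=1/(1+e^z)$. By (2.1) with $\eta=1/2$, $w$ is a convex combination of numbers of the form $\ell\{(V-2\omega V_1)/(2\tilde d)\}$. We compare it with $w_0=\ell\{V/(2\mu)\}$, which does not depend on the split.

Let $\zeta=\sup_{t\in I}\max_j|2\omega_jV_1|$. On $\Omega$ we have $|\omega_j|\le C(|M_2-M_1|+|B_j|)$. The supremum of this bound over $j$ and $t$ has $L_2$ norm at most $C/\sqrt\nu$. This follows from $E\varepsilon^2<\infty$, Hoeffding's maximal inequality, and the fact that $B_j$ is 1-Lipschitz in $\delta$. By monotonicity, $\sup_t|V_1|$ is attained at an endpoint of $I$, so its $L_2$ norm is at most $Ca\sqrt\nu$. Hence $E(\zeta1_\Omega)\le Ca$.

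For $|d-\mu|\le3a$ we have $|\ell(y/2d)-\ell(y/2\mu)|\le Cae^{-c|y|}$. Also $\int\{\ell((y-\zeta)/2\mu)-\ell((y+\zeta)/2\mu)\}\,dy=2\zeta$. Changing variables from $t$ to $V$ on $\Omega$ therefore gives $\int_I|w-w_0|\,dt\le C(a+\zeta)/(a\sqrt\nu)$. For large $\nu$, it follows that
$$E\int_I|\hat w-w_0|\,dt\le E\int_I|w-w_0|\,dt\le C/\sqrt\nu.\tag{6.10}$$

*The main term.* By the Berry–Esseen theorem, $V(t)/(2a\sqrt\nu)$ is within $o(1)$ of $N(t,1)$ in Kolmogorov distance. Thus $Ew_0(t)=\bar\Phi(t)+o(1)$. Since $\ell'=-\ell(1-\ell)$, the same change of variables gives
$$\begin{aligned}E\int_Iw_0(1-w_0)\,dt&\le\frac{(1+o(1))\mu}{a\sqrt\nu}E\{w_0(t_1)-w_0(t_1+1)\}+P(\Omega^c)\\&=\frac{\mu}{a\sqrt\nu}\Big\{\int_I\varphi(t)\,dt+o(1)\Big\}.\end{aligned}$$

Insert these estimates in (6.9). By (6.10), replacing $w_0$ with $\hat w$ costs at most $Ca^2/\sqrt\nu$. We obtain
$$\mathcal R_{n,K}\ge\int_IE\,\Xi(\hat w)\,dt\ge\frac{2a}{\sqrt\nu}\{D-o(1)\}.$$
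Fixing $a$ small gives $\mathcal R_{n,K}\ge c\sqrt{\log K/n}$ for all large $\nu$. ∎
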